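# Metric Entropy and Minimax Risk of Sobolev Balls on Extension Domains: The Second-Order Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the second-order behavior of the $L^2$ metric entropy and of the Gaussian minimax risk of the unit ball of $H^k(\Omega)$, with no boundary condition imposed. Here $k\ge1$ is an integer, the squared norm is a weighted sum of squared $L^2$ norms of derivatives, and $\Omega\subset\mathbb R^d$, $d\ge2$, is any bounded $H^k$-extension domain, possibly with fractal boundary. Both quantities exceed their leading terms by a relative amount comparable to the $L^1$ modulus of continuity of $\mathbb 1_\Omega$ at the resolution length. The excess is of surface order if and only if $\Omega$ has finite perimeter, and it is then asymptotic to an explicit integral over the reduced boundary. These results rest on a two-term Weyl law for the first Riesz mean of the free boundary problem of order $2k$ on the same class of domains.

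## 1 Introduction

How many bits does it take to describe a smooth function, and how well can such a function be recovered from noisy data? For Sobolev balls, both answers are known to first order, and they involve the domain only through its volume. The corrections decay slowly, however, and it is in them that the shape of the domain appears.

Allard [1] expressed the metric entropy and the minimax risk of an ellipsoid through averages of its semi-axes. He deduced second-order expansions, on Lipschitz domains of dimension $d\ge3$, for the ellipsoid generated by a power of the Dirichlet Laplacian. The members of that ellipsoid satisfy boundary conditions, whereas the Sobolev class of approximation theory and of non-parametric regression imposes none. The two classes differ at second order. This paper treats the unconstrained class.

Throughout, $d\ge2$ and $k\ge1$ are integers, and $\Omega\subset\mathbb R^d$ is a bounded connected open set with the following property.

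> **Extension property.** Every function in $H^k(\Omega)$ is the restriction of a function in $H^k(\mathbb R^d)$.

This is the usual hypothesis for the one-term Weyl law with free boundary conditions, a law that can fail on general domains [16]. It holds for Lipschitz domains and for the $(\epsilon,\delta)$-domains of Jones [11], such as the von Koch snowflake.

We fix weights $c_\alpha\ge0$, $|\alpha|\le k$, with $c_\alpha>0$ for $|\alpha|\in\{0,k\}$, and consider the Sobolev ball
$$
\mathcal W=\Big\{f\in H^k(\Omega;\mathbb R)\ \Big|\ \sum_{|\alpha|\le k}c_\alpha\|\partial^\alpha f\|_{L^2(\Omega)}^2\le1\Big\}.
$$
The choice $c_\alpha=1$ gives the textbook norm. We call the weights *isotropic* if $c_\alpha=k!/\alpha!$ for $|\alpha|=k$. The set $\mathcal W$ is a compact ellipsoid in $L^2(\Omega)$, with semi-axes $\mu_1\ge\mu_2\ge\cdots$. We put
$$
p(\xi)=\sum_{|\alpha|=k}c_\alpha\xi^{2\alpha},\qquad V=\frac{|\Omega|\,|\{p\le1\}|}{(2\pi)^d},\qquad \omega(h)=\sup_{|z|\le h}|\Omega\,\triangle\,(\Omega+z)|.
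$$
The modulus $\omega$ is non-decreasing and tends to zero with $h$. It satisfies
$$
\omega(\ell h)\le(1+\ell)\,\omega(h)\quad\text{and}\quad\omega(h)\le h\operatorname{Per}(\Omega),\qquad\text{for all }h,\ell>0,\tag{1}
$$
where $\operatorname{Per}$ is De Giorgi's perimeter. In particular, $\omega(h)\ge ch$ for $h\le1$. If $\operatorname{Per}(\Omega)=\infty$, then $\omega(h)/h\to\infty$ as $h\to0$.

We show that $\omega$ gives the order of the second term on every extension domain, and that the reduced boundary gives its value whenever the perimeter is finite. Section 2 establishes this for Riesz means. Section 3 transfers it to metric entropy and minimax risk, and Section 4 discusses examples. The proofs are in the appendices.

**Notation and terminology.** We write $f\asymp g$ if $f/g$ lies between two positive constants in the regime considered. These constants, and those denoted by $c$ and $C$, may depend on $\Omega$, $k$, and the weights. The reduced boundary is $\partial^*\Omega$, its outer normal is $\nu(x)$, and $\mathcal H^{d-1}$ is Hausdorff measure. The Fourier transform is unitary, $D=-i\nabla$, and $e_\xi(x)=e^{i\xi\cdot x}$. We set $\theta=(d-1)/(2k)$. As in [1],
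$$
M(\varepsilon)=|\{n\mid\mu_n\ge\varepsilon\}|\quad\text{and}\quad I_1(\varepsilon)=\int_\varepsilon^\infty\frac{M(u)}u\,du=\sum_n\ln_+\frac{\mu_n}\varepsilon .
$$

## 2 Riesz Means and Perimeter

For measurable $G\subset\mathbb R^d$, let
$$
a_G(u,v)=\sum_{|\alpha|=k}c_\alpha\int_G\partial^\alpha u\,\overline{\partial^\alpha v},\qquad a_G(u)=a_G(u,u).
$$
Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the form $a_\Omega$ on $H^k(\Omega)$. With isotropic weights, $k=1$ gives the Neumann Laplacian and $k=2$ gives a free plate. We study the excess of the Riesz mean over its Weyl term,
$$
X(h)=\sum_n(1-h^{2k}\lambda_n)_+-\frac{2k}{d+2k}\,Vh^{-d}.
$$

The boundary coefficient comes from a problem on a half-line. For a unit vector $\nu$, write $\xi=\eta+\tau\nu$ with $\eta\perp\nu$. Let $a_{\nu,\eta}$ be the form on $H^k(-\infty,0)$ given by
$$
a_{\nu,\eta}(\psi)=\sum_{|\alpha|=k}c_\alpha\int_{-\infty}^0|(i\eta+\nu\partial_s)^\alpha\psi|^2\,ds.
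$$
For $\psi\in C_c^\infty(\mathbb R)$, integration by parts shows that
$$
b_{\nu,\xi}(\psi):=a_{\nu,\eta}(\psi,e^{i\tau s})-p(\xi)\int_{-\infty}^0\psi\,e^{-i\tau s}\,ds=\sum_{j<k}q_j\,\psi^{(j)}(0),
$$
with coefficients $q_j$ polynomial in $\nu,\eta,\tau$. By the spectral theorem for $a_{\nu,\eta}$, there is a measure $\varsigma_{\nu,\xi}$ on $[0,\infty)$ such that
$$
m_\nu(\xi,t):=\sup_\psi\frac{|b_{\nu,\xi}(\psi)|^2}{a_{\nu,\eta}(\psi)+t\|\psi\|_{L^2}^2}=\int\frac{\varsigma_{\nu,\xi}(d\lambda)}{t+\lambda},\qquad\text{for all }t>0.\tag{2}
$$

**Definition 1.** For $s>0$, let $O_s=\{(\lambda,\xi)\mid(\lambda-s)(p(\xi)-s)<0\}$. On the set $\{\lambda\ne p(\xi)\}$, define the measure $\gamma^\nu$, and with it the coefficient $\beta(\nu)$, by
$$
\gamma^\nu(d\lambda\,d\xi)=\frac{\varsigma_{\nu,\xi}(d\lambda)\,d\xi}{(2\pi)^d(\lambda-p(\xi))^2},\qquad\beta(\nu)=(1+\theta)\int_{O_1}|\lambda-1|\,d\gamma^\nu.
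$$
Set $S=\int_{\partial^*\Omega}\beta(\nu(x))\,d\mathcal H^{d-1}(x)$ if $\operatorname{Per}(\Omega)<\infty$, and $S=\infty$ otherwise.

**Theorem 2.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $H^k$-extension domain. Then*
$$
X(h)\asymp h^{-d}\omega(h),\qquad\text{for }0<h\le1,\tag{3}
$$
*and*
$$
\lim_{h\to0}h^{d-1}X(h)=\frac S{1+\theta}.\tag{4}
$$
*In particular, $S>0$, and $S$ is finite if and only if $\Omega$ has finite perimeter.*

*Proof sketch.* The Fourier transforms of the eigenfunctions define a coupling between eigenvalues $\lambda$ and frequencies $\xi$. The excess $X$ is a weighted measure of the pairs for which $\lambda$ and $p(\xi)$ lie on opposite sides of the threshold. Pairs far from the diagonal $\lambda=p(\xi)$ are controlled by the extension property. Near the diagonal, we use that the flux of the coupling across a threshold is monotone in that threshold. The limit then follows from De Giorgi's blow-up theorem. See Appendix A.1. ∎

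For isotropic weights, $\beta$ is a constant $\beta_{d,k}$, so that $S=\beta_{d,k}\operatorname{Per}(\Omega)$. If also $k=1$, then $b_{\nu,\xi}(\psi)=-i\tau\psi(0)$, and Definition 1 yields the classical Neumann coefficient $\beta_{d,1}=\frac14(2\pi)^{1-d}|B^{d-1}|$, where $B^{d-1}$ is the unit ball of $\mathbb R^{d-1}$.

We close the section with the related literature. For smooth boundaries, two-term asymptotics of higher-order problems are classical [20]. For Lipschitz domains, Frank and Larson [6] obtained them for the Dirichlet and Neumann Laplacians and Riesz means of every positive order. Their Neumann result uses Brown's heat trace expansion [5]. We treat only the first Riesz mean, and we make no claim about a second term for the counting function. On the other hand, we allow operators of every order, and we identify finite perimeter as the exact condition for a surface term among extension domains. To our knowledge, (4) is new for $k\ge2$ even on general Lipschitz domains, and the two-sided bound (3) is new even for $k=1$.

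The inequality $X\ge0$ for the Laplacian is due to Kröger [12]. Our starting identity (7) is the remainder formula of Frank, Larson, and Pfeiffer [7, Lemma 11], who used it to improve Kröger's inequality on arbitrary sets by an exponentially small term.

## 3 Metric Entropy and Minimax Risk

Let $H(\varepsilon;\mathcal W)$ be the natural logarithm of the least number of $L^2(\Omega)$-balls of radius $\varepsilon$ that cover $\mathcal W$.

**Theorem 3.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $H^k$-extension domain. Then, as $\varepsilon\to0$,*
$$
H(\varepsilon;\mathcal W)-\frac kd\,V\varepsilon^{-d/k}\asymp\varepsilon^{-d/k}\,\omega(\varepsilon^{1/k}).
$$
*The left-hand side is $O(\varepsilon^{-(d-1)/k})$ if and only if $\Omega$ has finite perimeter, and in that case*
$$
H(\varepsilon;\mathcal W)=\frac kd\,V\varepsilon^{-d/k}+\frac k{d-1}\,S\,\varepsilon^{-(d-1)/k}+o\big(\varepsilon^{-(d-1)/k}\big).
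$$

Now suppose that $f\in\mathcal W$ is observed on $\Omega$ in Gaussian white noise of level $\sigma$. The minimax risk is
$$
R_\sigma(\mathcal W)=\inf_{\hat f}\sup_{f\in\mathcal W}\mathbb E\|\hat f-f\|^2_{L^2(\Omega)},
$$
where the infimum is over all estimators. The relevant resolution length is
$$
h_\sigma=\Big(\frac{k\,d\,V\sigma^2}{(d+k)(d+2k)}\Big)^{1/(d+2k)}.
$$

**Theorem 4.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $H^k$-extension domain. Then, as $\sigma\to0$,*
$$
R_\sigma(\mathcal W)-\frac{d+2k}d\,h_\sigma^{2k}\asymp h_\sigma^{2k}\,\omega(h_\sigma).
$$
*The left-hand side is $O(h_\sigma^{2k+1})$ if and only if $\Omega$ has finite perimeter, and in that case*
$$
R_\sigma(\mathcal W)=\frac{d+2k}d\,h_\sigma^{2k}+\frac{2k(d+k)(d+2k)}{d(d+k-1)(d+2k-1)}\,\frac SV\,h_\sigma^{2k+1}+o\big(h_\sigma^{2k+1}\big).
$$

*Proof sketch for Theorems 3 and 4.* Both $I_1$ and the variance term in Pinsker's formula are positive mixtures of Riesz means, so Theorem 2 applies to them. We then pass to the metric entropy and to the non-linear risk with errors below surface order. See Appendix A.2. ∎

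The leading term in Theorem 4 is Pinsker's [18]; see [17] for the non-periodic class on an interval and [3] for recent first-order results on unbounded domains. The closest second-order results are those of Allard and Bölcskei [2] and of Allard [1, Theorems 8 and 9]. They concern the Dirichlet ellipsoid with $d\ge3$, and their boundary terms are negative. For the Sobolev ball itself the boundary term is positive. Thus, on a domain of finite perimeter, the absence of boundary conditions costs a relative amount of order $\sigma^{2/(d+2k)}$ over Pinsker's bound.

## 4 Regular and Fractal Boundaries

On a Lipschitz domain, $\partial^*\Omega$ may be replaced by $\partial\Omega$ in all the formulas above. For isotropic weights, the isoperimetric inequality has the following consequence. If an extension domain $\Omega$ is not a ball up to a null set, then its Sobolev ball has strictly larger entropy and risk than that of the Euclidean ball of equal volume, once $\varepsilon$ and $\sigma$ are below a threshold depending on $\Omega$.

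For rough boundaries, $\omega$ has a familiar meaning.

**Corollary 5.** *Let $\Omega$ be as in Theorem 2. Suppose also that $|B(x,r)\setminus\Omega|\ge cr^d$ for all $x\in\partial\Omega$ and $r\le1$. Then Theorems 2–4 hold with the tube volume $|\{x\mid\operatorname{dist}(x,\partial\Omega)\le h\}|$ in place of $\omega(h)$. In particular, for the von Koch snowflake and $\mathfrak d=\ln4/\ln3$,*
$$
H(\varepsilon;\mathcal W)-\frac k2\,V\varepsilon^{-2/k}\asymp\varepsilon^{-\mathfrak d/k},\qquad R_\sigma(\mathcal W)-(k+1)\,h_\sigma^{2k}\asymp\sigma^{2-\mathfrak d/(k+1)}.
$$

*Proof.* The tube contains $\Omega\triangle(\Omega+z)$ whenever $|z|\le h$. Conversely, take a maximal disjoint family of $N$ balls $B$ of radius $h$ centered on $\partial\Omega$. The tube has volume at most $CNh^d$. By the hypothesis and the density estimate (17) below, each ball satisfies $|B\cap\Omega|\,|B\setminus\Omega|\ge ch^{2d}$. The sum of these products is at most $\int_{|z|\le2h}|\Omega\triangle(\Omega+z)|\,dz$. Hence $Nh^d\le C\omega(2h)\le C\omega(h)$. For the snowflake, the tube volume is of order $h^{2-\mathfrak d}$. ∎

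Berry [4] proposed that the dimension of a fractal boundary governs the second term in Weyl's law. Lapidus [13] proved upper bounds in terms of the Minkowski dimension, and exact versions of the conjecture for the Dirichlet counting function are false [14]. Theorem 2 gives matching upper and lower bounds for the averaged free problem. When the perimeter is infinite, it determines the order of the second term, but not a limiting coefficient.

## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 2

**Preparation.** Fix $h\in(0,1]$ and set $U=\Omega/h$. No constant below depends on $h$. Write
$$
\omega_U(r)=h^{-d}\omega(hr),\qquad w=\omega_U(1),\qquad(u,v)_G=a_G(u,v)+\int_Gu\bar v,
$$
and let $\|\cdot\|_G$ be the seminorm associated with $(\cdot,\cdot)_G$. Lemma 6 in Appendix B provides a linear extension operator $E$ with $\|Eu\|_{H^k(\mathbb R^d)}\le C\|u\|_U$.

In this subsection, $\lambda_n$ denotes the eigenvalues of $a_U$, which are those of $a_\Omega$ multiplied by $h^{2k}$. The corresponding real orthonormal eigenfunctions $u_n$ are extended by zero. We abbreviate $p=p(\xi)$ and fix $K_0\ge1$ such that $p\ge4$ for $|\xi|\ge K_0$.

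Let $P_{\le K}$, $P_{\ge K}$ be the Fourier projections onto $\{|\xi|\le K\}$ and $\{|\xi|\ge K\}$. In Hilbert–Schmidt norm,
$$
\|P_{\ge K}\mathbb 1_UP_{\le K'}\|_{\rm HS}^2=(2\pi)^{-d}\int_{|\xi'|\le K'}\int_{|\xi|\ge K}|\widehat{\mathbb 1_U}(\xi-\xi')|^2\,d\xi\,d\xi'.\tag{5}
$$

**A coupling and its flux.** Define the measure
$$
\gamma=\sum_n\delta_{\lambda_n}\otimes|\hat u_n(\xi)|^2\,d\xi .
$$
Expanding $e_\xi|_U$ in the eigenbasis and using $a_U(e_\xi)=p\,|U|$ gives
$$
\sum_n|\hat u_n(\xi)|^2=(2\pi)^{-d}|U|,\qquad\sum_n(\lambda_n-p)\,|\hat u_n(\xi)|^2=0.\tag{6}
$$
Since $\int|\hat u_n|^2=1$, the first identity shows that $X(h)=\int[(1-\lambda)_+-(1-p)_+]\,d\gamma$. By the second, we may add $\mathbb 1_{\{p\le1\}}(\lambda-p)$ to the integrand. This yields
$$
X(h)=\int_{O_1}|\lambda-1|\,d\gamma.\tag{7}
$$

Next, let $v=(1+p(D))^{-1}u_n$. Then
$$
\|v\|_{\mathbb R^d}^2=\int u_n\bar v=\frac{(u_n,v)_U}{1+\lambda_n}\le\frac{\|v\|_{\mathbb R^d}}{\sqrt{1+\lambda_n}}.
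$$
In other words, $\int|\hat u_n|^2(1+p)^{-1}d\xi\le(1+\lambda_n)^{-1}$. Therefore every term of
$$
J(s):=\sum_{\lambda_n\le s}\int\frac{p-\lambda_n}{1+p}\,|\hat u_n|^2\,d\xi
$$
is non-negative, and *the function $J$ is non-decreasing*. By (6), we may add $\int\mathbb 1_{\{p\le s\}}\frac{\lambda-p}{1+p}\,d\gamma=0$ to $J(s)$. We obtain
$$
J(s)=\int_{\{\lambda\wedge p\,\le\,s\,<\,\lambda\vee p\}}j\,d\gamma,\qquad\text{where }j=\frac{|\lambda-p|}{1+p}.
$$
We call $J$ the flux.

On $O_1$ we have $|\lambda-1|\le2j$. This is clear for $p<1<\lambda$. For $\lambda<1<p$, it follows from $j=1-\frac{1+\lambda}{1+p}\ge\frac{1-\lambda}2$. Consequently, for $\delta\in(0,1]$,
$$
X(h)\le2J(1)\le\frac2\delta\int_1^{1+\delta}J(s)\,ds=\frac2\delta\int f_\delta\,d\gamma,\tag{8}
$$
where $f_\delta$ is $j$ times the length of $[\lambda\wedge p,\lambda\vee p]\cap[1,1+\delta]$. For every $K$, this function satisfies
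$$
f_\delta\le C_K\frac{(\lambda-p)^2}{1+\lambda}\quad\text{if }|\xi|\le K,\qquad f_\delta\le\mathbb 1_{\{\lambda\le3\}}\quad\text{if }|\xi|\ge K_0.\tag{9}
$$

**Plane waves are approximate eigenfunctions.** Define
$$
b_\xi(u)=a_U(u,e_\xi)-p\int_Uu\,\bar e_\xi=\int_U\mathcal L_\xi(\bar e_\xi u),\qquad\mathcal L_\xi=\sum_{|\alpha|=k}c_\alpha\xi^\alpha\big[(D+\xi)^\alpha-\xi^\alpha\big].
$$
We have $b_\xi(u_n)=(2\pi)^{d/2}(\lambda_n-p)\hat u_n(\xi)$. Hence, for $t>0$,
$$
\mathcal M(\xi,t):=\sup_u\frac{|b_\xi(u)|^2}{a_U(u)+t\|u\|^2_{L^2(U)}}=(2\pi)^d\sum_n\frac{(\lambda_n-p)^2}{t+\lambda_n}\,|\hat u_n(\xi)|^2.\tag{10}
$$
The operator $\mathcal L_\xi$ has no term of order zero. Its symbol at frequency $\zeta$ is therefore bounded by $C|\xi|^k(1+|\xi|)^k\min(1,|\zeta|)(1+|\zeta|)^k$. Apply Plancherel's identity and the Cauchy–Schwarz inequality to $\int\mathbb 1_U\,\mathcal L_\xi(\bar e_\xi Eu)$. With Lemma 7(i), this gives
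$$
\mathcal M(\xi,1)\le C|\xi|^{2k}(1+|\xi|)^{4k}\,w.\tag{11}
$$

**The lower bound in (3).** Let $\Pi$ be the projection onto the span of the $u_n$ with $\lambda_n\le1/2$. By (7), $\|P_{\ge K_0}\Pi\|_{\rm HS}^2\le2X(h)$. Take $r\le1$ so small that $p\le1/4$ for $|\xi|\le r$. Then (10) and (11) give
$$
\|(\mathbb 1_U-\Pi)P_{\le r}\|_{\rm HS}^2=\int_{|\xi|\le r}\sum_{\lambda_n>1/2}|\hat u_n(\xi)|^2\,d\xi\le Cr^{d+2k}w.
$$
By (5) and Lemma 7(ii), $\|P_{\ge K_0}\mathbb 1_UP_{\le r}\|_{\rm HS}^2\ge cr^dw$. Altogether,
$$
cr^dw\le4X(h)+Cr^{d+2k}w,
$$
with constants independent of $r$. Fixing $r$ small enough proves $X(h)\ge cw$.

**High frequencies.** All sums in this paragraph are over $\lambda_n\le3$. We estimate the finite quantity
$$
T(K)=\sum_n\|P_{\ge K}u_n\|^2_{L^2}.
$$
Put $v_n=(1+\lambda_n)(1+p(D))^{-1}u_n$. For $\varphi\in H^k(\mathbb R^d)$, we have $(v_n,\varphi)_{\mathbb R^d}=(u_n,\varphi)_U$, that is, $(u_n-v_n,\varphi)_U=(v_n,\varphi)_{U^c}$. The choice $\varphi=E(u_n-v_n)$ gives
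$$
\|u_n-v_n\|_U\le C\|v_n\|_{U^c}.
$$
Define $\tilde u_n=v_n+E(u_n-v_n)$. Then $\mathbb 1_U\tilde u_n=u_n$. Moreover, $u_n\mapsto\tilde u_n$ defines a linear map on the span of these $u_n$ whose $L^2$ operator norm is at most $C$.

Let $\chi\in C_c^\infty(B(0,2K_0))$ be equal to one on $B(0,K_0)$. Then
$$
\|\tilde u_n-\chi(D)v_n\|_{H^k}\le C\|(1-\chi(D))v_n\|_{H^k}+C\|\chi(D)v_n\|_{U^c}.
$$
The squares of the first terms on the right sum to at most $CT(K_0)$. For the second terms, each derivative of $\chi(D)v_n$ has the form $(1+\lambda_n)\,g*u_n$ with a fixed Schwartz function $g$. By Bessel's inequality and (1),
$$
\sum_n\int_{U^c}|g*u_n|^2\le\int_{U^c}\int_U|g(x-y)|^2\,dy\,dx\le\int|g(z)|^2\,\omega_U(|z|)\,dz\le Cw.
$$

Now let $K'\ge2K_0$ and $K\ge2K'$, and decompose
$$
P_{\ge K}u_n=P_{\ge K}\mathbb 1_UP_{\le K'}\tilde u_n+P_{\ge K}\mathbb 1_UP_{\ge K'}\big(\tilde u_n-\chi(D)v_n\big).
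$$
For the first summand we use (5), Lemma 7(i), and the boundedness of $u_n\mapsto\tilde u_n$. For the second we use the preceding $H^k$ estimate. We get
$$
T(K)\le C(K')^d\,\omega_U(1/K)+C(K')^{-2k}\big(w+T(K_0)\big).\tag{12}
$$
On the other hand, $p-\lambda_n\ge1$ for $|\xi|\ge K_0$, so (10) and (11) give $T(K_0)\le T(K)+C_Kw$. Take $K=2K'$ and fix $K'$ large. The term $T(K_0)$ on the right of (12) can then be absorbed, and we conclude that
$$
T(K_0)\le Cw.\tag{13}
$$
If $\operatorname{Per}(\Omega)<\infty$, then $\omega_U(r)\le rh^{1-d}\operatorname{Per}(\Omega)$. Inserting (13) in (12), and letting first $K$ and then $K'$ tend to infinity, gives
$$
\lim_{K\to\infty}\ \sup_{0<h\le1}h^{d-1}T(K)=0.\tag{14}
$$

**The upper bound in (3).** Take $\delta=1$ in (8) and $K=K_0$ in (9). Then (10), (11), and (13) yield $X(h)\le2J(1)\le Cw$. This completes the proof of (3), and also proves (4) when the perimeter is infinite. From now on, $\operatorname{Per}(\Omega)<\infty$.

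**Blow-up.** We claim that, for every $\xi$ and every $t>0$,
$$
\lim_{h\to0}h^{d-1}\mathcal M(\xi,t)=\int_{\partial^*\Omega}m_{\nu(x)}(\xi,t)\,d\mathcal H^{d-1}(x).\tag{15}
$$
Here constants may depend on $\xi$ and $t$. Write $[v]_U^2=a_U(v)+t\|v\|_{L^2(U)}^2$.

We localize with a continuous partition of unity, as in [10]. Take a real $\phi\in C_c^\infty(B(0,1))$ with $\int\phi^2=1$. For $L\ge1$, let $\phi_y(x)=L^{-d/2}\phi((x-y)/L)$, and define
$$
\Psi_U(y)=\sup_v\frac{|b_\xi(\phi_yv)|^2}{[v]_U^2}=\sup_{v\in H^k(\mathbb R^d)}\big\{2\operatorname{Re}b_\xi(\phi_yv)-[v]_U^2\big\}.
$$
We have $\int\phi_y(x)^2dy=1$, $\int|\partial^\alpha\phi_y(x)|^2dy\le CL^{-2|\alpha|}$, and $\|v\|_{H^k(U)}\le C[v]_U$. Leibniz's rule and the Cauchy–Schwarz inequality in $y$ therefore give
$$
\int[\phi_yu]_U^2\,dy\le\Big(1+\frac CL\Big)[u]_U^2,\qquad\Big[\int\phi_yv_y\,dy\Big]_U^2\le\Big(1+\frac CL\Big)\int[v_y]_U^2\,dy.
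$$
Use the first inequality in $b_\xi(u)=\int b_\xi(\phi_y\cdot\phi_yu)\,dy$. Use the second with $v_y$ the Riesz representative of $b_\xi(\phi_y\,\cdot)$. Together they show that
$$
\Big(1+\frac CL\Big)^{-1}\mathcal M(\xi,t)\le\int\Psi_U(y)\,dy\le\Big(1+\frac CL\Big)\mathcal M(\xi,t).\tag{16}
$$

Since $\mathcal L_\xi$ has no term of order zero,
$$
b_\xi(\phi_yv)=\int(\mathbb 1_U-\kappa)\,\mathcal L_\xi(\bar e_\xi\phi_yEv)
$$
for every constant $\kappa$. Let $\kappa$ be the mean of $\mathbb 1_U$ on $B(y,L)$. Then $|\mathbb 1_U-\kappa|^2\le|\mathbb 1_U-\kappa|$, and Poincaré's inequality in $BV$ yields
$$
\Psi_U(y)\le C_L\operatorname{Per}(U;B(y,L)).
$$
Set $U_x=(\Omega-x)/h$. A translation changes $b_\xi$ only by a phase, so Fubini's theorem gives
$$
h^{d-1}\int\Psi_U(y)\,dy=\int_{\partial^*\Omega}\int_{B(0,L)}\frac{\Psi_{U_x}(y)}{\operatorname{Per}(U_x;B(y,L))}\,dy\,d\mathcal H^{d-1}(x).
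$$
The integrand is bounded by $C_L$.

Fix $x\in\partial^*\Omega$ and write $\nu=\nu(x)$. De Giorgi's theorem [15, Chapter 15] states that, as $h\to0$, the sets $U_x$ converge in $L^1_{\rm loc}$ to $\mathbb H=\{z\mid z\cdot\nu<0\}$, and that their perimeter measures converge weakly to that of $\mathbb H$. The denominators therefore converge to $\operatorname{Per}(\mathbb H;B(y,L))>0$.

The numerators converge to $\Psi_{\mathbb H}(y)$. For the lower limit, test with a fixed $v$. For the upper limit, extend the maximizers by $E$. This gives a bounded family $v_h$ in $H^k(\mathbb R^d)$, with a weak limit $v$ along a subsequence. Then $\mathbb 1_{U_x}\partial^\alpha v_h\rightharpoonup\mathbb 1_{\mathbb H}\partial^\alpha v$ in $L^2$ for $|\alpha|\le k$. Hence the linear term converges and the quadratic term is lower semicontinuous.

The function $\Psi_{\mathbb H}(y)$ depends only on $s=y\cdot\nu$ and vanishes for $|s|\ge L$. The slice of $B(0,L)$ at height $s$ has area $\operatorname{Per}(\mathbb H;B(s\nu,L))$. Dominated convergence thus gives
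$$
\lim_{h\to0}h^{d-1}\int\Psi_U(y)\,dy=\int_{\partial^*\Omega}\int_{\mathbb R}\Psi_{\mathbb H}(s\nu)\,ds\,d\mathcal H^{d-1}.
$$

It remains to let $L\to\infty$ in the inner integral. For $\zeta\in\nu^\perp$ and $z\in\mathbb C^k$, let $Q_\zeta(z)$ be the squared norm of the functional $\psi\mapsto\sum_{j<k}z_j\psi^{(j)}(0)$ with respect to $a_{\nu,\zeta}(\psi)+t\|\psi\|_{L^2}^2$. This last form dominates $c\|\psi\|_{H^k}^2$. The Hermitian forms $Q_\zeta$ are therefore bounded uniformly in $\nu$ and $\zeta$. They are continuous in $\zeta$, and $Q_\eta(q)=m_\nu(\xi,t)$ for $q=(q_j)_{j<k}$.

On $\mathbb H$, the tangential derivatives in $\mathcal L_\xi$ integrate to zero, so
$$
b_\xi(\phi_{s\nu}v)=\sum_{j<k}q_j\int_{\nu^\perp}\bar e_\eta\,\partial_\nu^j(\phi_{s\nu}v)=\sum_{j<k}\int_{\nu^\perp}\bar e_\eta\,g^s_j\,\partial_\nu^jv,
$$
where $\int\|g^s-q\,\phi_{s\nu}\|^2_{L^2(\nu^\perp)}ds\le CL^{-2}$. By Plancherel's identity on $\nu^\perp$,
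$$
\Psi_{\mathbb H}(s\nu)=\int_{\nu^\perp}Q_{\eta-\zeta}\big(\widehat{g^s}(\zeta)\big)\,d\zeta.
$$
The function $\zeta\mapsto\int|\widehat{\phi_{s\nu}}(\zeta)|^2ds$, with the transform taken on $\nu^\perp$, is a probability density. It concentrates at zero as $L\to\infty$. Hence $\int\Psi_{\mathbb H}(s\nu)\,ds\to m_\nu(\xi,t)$, boundedly in $\nu$. Together with (16), this proves (15).

**Proof of (4).** Let $\bar\gamma=\int_{\partial^*\Omega}\gamma^{\nu(x)}d\mathcal H^{d-1}$ and $\bar J(s)=\int_{O_s}j\,d\bar\gamma$. We need three facts.

First, the functions $\lambda\mapsto(1+\lambda)/(t+\lambda)$, $t>0$, span a dense subspace of $C([0,\infty])$. Thus (2), (10), and (15) imply, for each $\xi$, the weak convergence
$$
h^{d-1}\sum_n\frac{(\lambda_n-p)^2}{1+\lambda_n}\,|\hat u_n(\xi)|^2\,\delta_{\lambda_n}\ \longrightarrow\ (2\pi)^{-d}\int_{\partial^*\Omega}\frac{\varsigma_{\nu(x),\xi}(d\lambda)}{1+\lambda}\,d\mathcal H^{d-1}
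$$
on $[0,\infty]$. By (11), the masses are bounded locally uniformly in $\xi$.

Second, for almost every $\xi$, the limit has no atom at $\lambda=p(\xi)$. Indeed, the atoms of $\varsigma_{\nu,\eta+\tau\nu}$ are eigenvalues of $a_{\nu,\eta}$. These form a countable set independent of $\tau$, while $\tau\mapsto p(\eta+\tau\nu)$ is a non-constant polynomial. Fubini's theorem gives the assertion.

Third, rescaling $\psi$ in (2) gives $m_\nu(r\xi,r^{2k}t)=r^{2k-1}m_\nu(\xi,t)$. The dilation $(\lambda,\xi)\mapsto(r^{2k}\lambda,r\xi)$ therefore multiplies the $\bar\gamma$-measure of a set by $r^{d-1}$. Consequently,
$$
\bar J(s)=s^\theta\int_{O_1}\frac{s|\lambda-p|}{1+sp}\,d\bar\gamma\le s^{1+\theta}\bar J(1),\qquad\text{for }s\ge1.
$$

Consider the functions $F_1=|\lambda-1|$ and $F_2=2j-|\lambda-1|$. They are continuous and non-negative on the open set $O_1$. The first fact and Fatou's lemma give
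$$
\liminf_{h\to0}h^{d-1}\int_{O_1}F_i\,d\gamma\ge\int_{O_1}F_i\,d\bar\gamma,\qquad i=1,2.
$$
In particular, $\bar J(1)<\infty$, because $J(1)\le Cw\le Ch^{1-d}$.

For $|\xi|\le K$, the function $f_\delta\,(1+\lambda)/(\lambda-p)^2$ is bounded by (9), and it is continuous in $\lambda\in[0,\infty]$ except at $\lambda=p$. The first two facts and dominated convergence show that the integral of $f_\delta$ over $\{|\xi|\le K\}$ against $h^{d-1}\gamma$ converges to the same integral against $\bar\gamma$. By (9) and (14), the contribution of $\{|\xi|>K\}$ is uniformly small for large $K$. Using (8) and the third fact, we obtain
$$
\limsup_{h\to0}h^{d-1}J(1)\le\frac1\delta\int_1^{1+\delta}\bar J(s)\,ds\le(1+\delta)^{1+\theta}\bar J(1).
$$
Let $\delta\to0$. Since $\int_{O_1}(F_1+F_2)\,d\gamma\le2J(1)$, it follows that
$$
\limsup_{h\to0}h^{d-1}\int_{O_1}(F_1+F_2)\,d\gamma\le\int_{O_1}(F_1+F_2)\,d\bar\gamma<\infty.
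$$
Combined with the two lower limits, this forces each of the two integrals to converge. In view of (7), the case $i=1$ is (4). ∎

### A.2 Proof of Theorems 3 and 4

**Lower-order derivatives.** Here $\lambda_n$ again denotes the eigenvalues of $a_\Omega$. The numbers $\mu_n^{-2}$ are the eigenvalues of the full form defining $\mathcal W$. After rescaling, Lemma 6 gives
$$
\|\partial^\alpha f\|_{L^2(\Omega)}^2\le Ch^{-2|\alpha|}\big(\|f\|_{L^2(\Omega)}^2+h^{2k}a_\Omega(f)\big),\qquad|\alpha|\le k,\ h\le1.
$$
Take $h=(1+\lambda_n)^{-1/(2k)}$ and apply the min-max principle. This yields
$$
\lambda_n\le\mu_n^{-2}\le\lambda_n+C(1+\lambda_n)^{1-1/k}.
$$

Let $\tilde X$ be defined as $X$, with $\mu_n^{-2}$ in place of $\lambda_n$. By (3), at most $Ch^{-d}$ of the $\lambda_n$ lie below $h^{-2k}$ when $h\le1$. Hence
$$
\tilde X(h)=X(h)+O(h^{2-d})\quad\text{for }h\le1,\qquad\tilde X(h)=O(h^{-d})\quad\text{for }h\ge1.
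$$
The second estimate holds because $\mu_n^{-2}\ge c_0>0$. In particular, $\tilde X(h)=o(h^{-d})$ as $h\to0$. Differentiating the convex function $\Lambda\mapsto\sum_n(\Lambda-\mu_n^{-2})_+$ then gives $M(\varepsilon)\sim V\varepsilon^{-d/k}$.

**Mixtures of Riesz means.** For $t>0$, direct integration shows that
$$
\tfrac12\ln_+\frac1t=\tfrac12(1-t)_++k\int_1^\infty(1-\ell^{2k}t)_+\frac{d\ell}\ell,\qquad(1-\sqrt t)_+^2=k\int_1^\infty(1-\ell^{2k}t)_+\frac{d\ell}{\ell^{k+1}}.
$$
Put $\varepsilon=h^k$ and $t=h^{2k}\mu_n^{-2}$, and sum over $n$. We get
$$
I_1(\varepsilon)=\frac kd\,Vh^{-d}+Y_1(h),\qquad\sum_n\Big(1-\frac\varepsilon{\mu_n}\Big)_+^2=\frac{2k^2V}{(d+k)(d+2k)}\,h^{-d}+Y_2(h),
$$
where
$$
Y_1(h)=\tfrac12\tilde X(h)+k\int_1^\infty\tilde X(\ell h)\,\frac{d\ell}\ell,\qquad Y_2(h)=k\int_1^\infty\tilde X(\ell h)\,\frac{d\ell}{\ell^{k+1}}.
$$

By (1) and (3), $|\tilde X(\ell h)|\le C\ell^{1-d}h^{-d}\omega(h)$ for all $\ell\ge1$. This bound is integrable in both formulas because $d\ge2$. The negative part of $\tilde X$ contributes $O(h^{2-d}\ln(1/h))=o(h^{1-d})$. The range $1\le\ell\le2$ contributes at least $ch^{-d}\omega(h)$. Therefore,
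$$
Y_1(h)\asymp Y_2(h)\asymp h^{-d}\omega(h),\qquad\text{as }h\to0.
$$
If the perimeter is finite, then (4) and dominated convergence give
$$
Y_1(h)\sim\frac{kS}{d-1}\,h^{1-d},\qquad Y_2(h)\sim\frac{2k^2S}{(d+k-1)(d+2k-1)}\,h^{1-d}.
$$

**Metric entropy.** By Lemma 8(i), $H(h^k;\mathcal W)-I_1(h^k)=o(h^{-d/2})$. This is $o(h^{1-d})$ for $d\ge2$. Theorem 3 follows, since $\omega(h)\ge ch$, and $\omega(h)=O(h)$ exactly when the perimeter is finite.

**Minimax risk.** Pinsker's formula for the linear minimax risk, in the form given in [1, Appendix B.2], is
$$
R^L_\sigma=\min_{\varepsilon>0}\Big\{\sigma^2\sum_n\Big(1-\frac\varepsilon{\mu_n}\Big)_+^2+\varepsilon^2\Big\}=\min_{h>0}\big\{\Phi(h)+\sigma^2Y_2(h)\big\},
$$
where
$$
\Phi(h)=\frac{2k^2V\sigma^2}{(d+k)(d+2k)}\,h^{-d}+h^{2k}.
$$
The function $\Phi$ has its unique minimum at $h_\sigma$, with value $\frac{d+2k}dh_\sigma^{2k}$. Since $Y_2(h)=o(h^{-d})$, the minimizer $h^*$ of the full expression satisfies $h^*\sim h_\sigma$. Moreover,
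$$
\sigma^2Y_2(h^*)\le R_\sigma^L-\Phi(h_\sigma)\le\sigma^2Y_2(h_\sigma).
$$
By Lemma 8(ii), $R_\sigma^L-R_\sigma=o(\sigma^2h_\sigma^{-d/2})=o(\sigma^2h_\sigma^{1-d})$. Substituting $\sigma^2=\frac{(d+k)(d+2k)}{kdV}h_\sigma^{d+2k}$ in the estimates for $Y_2$ proves Theorem 4. ∎

## Appendix B. Auxiliary Results

### B.1 Extension at Small Scales

We use the measure density theorem of Hajłasz, Koskela, and Tuominen [9]: every $H^k$-extension domain satisfies
$$
|B(x,r)\cap\Omega|\ge cr^d,\qquad\text{for all }x\in\overline\Omega\text{ and }0<r\le1.\tag{17}
$$

**Lemma 6.** *For $0<h\le1$ and $U=\Omega/h$, there is a linear extension operator $E\colon H^k(U)\to H^k(\mathbb R^d)$ with $\|Eu\|_{H^k}\le C\|u\|_U$, where $C$ is independent of $h$.*

*Proof.* The extension of minimal norm from $\Omega$ is linear and bounded. The embedding $H^k(\Omega)\subset H^{k-1}(\Omega)$ is therefore compact, and Ehrling's lemma shows that $\|\cdot\|_\Omega$ is equivalent to the full Sobolev norm. After rescaling, we obtain a linear extension $v$ of $u$ with $\|\nabla^kv\|_{L^2(\mathbb R^d)}\le C\|u\|_U$.

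Let $B=B(x,3)$ with $x\in U$. By (17), $|B\cap U|\ge c$. On polynomials of degree less than $k$, the $H^k(B)$ norm is bounded by a constant times the $L^2$ norm over any subset of $B$ of measure at least $c$. Approximating $v$ by such a polynomial, using Poincaré's inequality, gives
$$
\|v\|_{H^k(B)}\le C\|\nabla^kv\|_{L^2(B)}+C\|u\|_{L^2(B\cap U)}.
$$
Square this and sum over a maximal $1$-separated set of centers in $U$. The result bounds the $H^k$ norm of $v$ on the $2$-neighborhood of $U$ by $C\|u\|_U$. Finally, multiply $v$ by a cutoff that equals one on $U$, is supported in this neighborhood, and has uniformly bounded derivatives. ∎

### B.2 The Fourier Transform of an Indicator

**Lemma 7.** *Let $|U|<\infty$ and $\omega_U(r)=\sup_{|z|\le r}|U\triangle(U+z)|$. Then, with constants independent of $U$:*

*(i) $\int\min(1,r^2|\zeta|^2)\,|\widehat{\mathbb 1_U}(\zeta)|^2\,d\zeta\le C\omega_U(r)$ for all $r>0$;*

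*(ii) $\omega_U(1)\le C_K\int_{|\zeta|\ge K}|\widehat{\mathbb 1_U}(\zeta)|^2\,d\zeta$ for all $K>0$.*

*Proof.* For (i), average the identity $|U\triangle(U+z)|=\int|e^{i\zeta\cdot z}-1|^2|\widehat{\mathbb 1_U}|^2d\zeta$ over $|z|\le r$.

For (ii), let $f=\chi(D)\mathbb 1_U$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals one on $B(0,K)$. Then $\|\mathbb 1_U-f\|_{L^2}^2$ is at most the integral in (ii), and $f$ is Lipschitz with a constant $A$ depending only on $\chi$. If $|z|\le1/(3A)$ and $\mathbb 1_U(x)\ne\mathbb 1_U(x+z)$, then $|\mathbb 1_U-f|\ge1/3$ at $x$ or at $x+z$. Hence $\omega_U(1/(3A))\le18\|\mathbb 1_U-f\|_{L^2}^2$. The subadditivity of $\omega_U$ concludes the proof. ∎

### B.3 Two Remainder Estimates for Ellipsoids

For $d\ge3$, the remainder bounds of [1, Theorems 2 and 5] are sufficient in Appendix A.2. The next lemma covers the plane as well. Its proof uses two classical tools, Gaussian random coding and the van Trees inequality.

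**Lemma 8.** *Let $\mathcal E\subset\ell^2$ be an ellipsoid with $M(\varepsilon)\sim c\,\varepsilon^{-a}$ for some $c,a>0$, and let $\varepsilon_\sigma$ be the minimizer in Pinsker's formula. Then:*

*(i) $H(\varepsilon;\mathcal E)-I_1(\varepsilon)=o(\sqrt{M(\varepsilon)})$, as $\varepsilon\to0$;*

*(ii) $R^L_\sigma(\mathcal E)-R_\sigma(\mathcal E)=o(\sigma^2\sqrt{M(\varepsilon_\sigma)})$, as $\sigma\to0$.*

*Proof of (i).* Comparing volumes gives $H\ge I_1$. For the upper bound, let $\varepsilon_0$ be the target radius, and put $N=M(\varepsilon_0/8)$. Rescale so that $\varepsilon_0=1+2/N$. For small target radius, we then have $M(1/4)\le N$, $\mu_1\le N^{O(1)}$, and $I_1(1)=O(N)$.

Consider the connected set of pairs $(u,m)$ with $1/4\le u<\mu_1$ and $M(u+)\le m\le M(u)$. For such a pair, let $Y$ have independent centered Gaussian coordinates with variances $(\mu_n^2-u^2)_+/m$. Fix $x\in\mathcal E$ with $\|x\|>1$. Tilt the law of $Y$ by $\exp(-m\|x-Y\|^2/(2u^2))$. The normalizing constant is
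$$
Z=e^{-I_1(u)}\exp\Big(-\frac m2\sum_n\frac{x_n^2}{(\mu_n\vee u)^2}\Big)\ge e^{-I_1(u)-m/2}.
$$
Under the tilted law, the coordinates of $x-Y$ are Gaussian with means $x_nu^2/(\mu_n\vee u)^2$. At most $m$ of their variances are non-zero, and each is at most $u^2/m$. The tilted mean of $\|x-Y\|^2$ is thus at most $2u^2$.

Let $G$ be the tilted distribution function of $\|x-Y\|$. The value $G(1)$ is continuous in $(u,m)$. It exceeds $1/2$ at $u=1/4$ and tends to zero as $u\to\mu_1$. We may therefore choose $(u,m)$ with $G(1)=1/2$. The function $G$ is log-concave by Prékopa's theorem [19], and $G(3\mu_1)\ge3/4$ by Markov's inequality. Hence $G(1)-G(1-1/N)\ge c/(\mu_1N)$. Undoing the tilt on this shell gives
$$
\mathbb P(\|x-Y\|\le1)\ge\frac c{\mu_1N}\exp\Big(-I_1(u)-\frac m2\big(1-u^{-2}\big)\Big)\ge\frac c{\mu_1N}\,e^{-I_1(1)}.
$$
The last step uses $\frac12(1-u^{-2})\le\ln u$ and $m\ln u\le\int_1^uM(v)\,dv/v$, both valid on either side of $u=1$.

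Realize $Y$ by scaling the coordinates of a standard Gaussian vector $g\in\mathbb R^N$. On the event $\|g\|\le N$, rounding $(u,m)$ to a fixed grid of $N^{O(1)}$ points moves $Y$ by at most $1/N$. The complementary event has probability at most $e^{-cN^2}$, which is negligible. The uniform mixture of the laws on this grid therefore gives mass at least $N^{-O(1)}e^{-I_1(1)}$ to the ball $B(x,1+1/N)$, for every such $x$.

The ellipsoid contains a $(1/N)$-net of cardinality $\exp(N^{O(1)})$, by Mityagin's bound [1, (10)]. By the union bound, the origin and $N^{O(1)}e^{I_1(1)}$ independent samples from the mixture cover this net at radius $1+1/N$ with positive probability. Thus
$$
H(1+2/N;\mathcal E)\le I_1(1)+O(\ln N)\le I_1(1+2/N)+O(\ln N).
$$

*Proof of (ii).* Rescale so that $\sigma=1$, and set $\varepsilon=\varepsilon_\sigma$ and $N=M(\varepsilon)$. Pinsker's variances $\tau_n^2=(\mu_n/\varepsilon-1)_+$ satisfy
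$$
\sum_n\frac{\tau_n^2}{\mu_n^2}=1\quad\text{and}\quad R^L_\sigma=\sum_n\frac{\tau_n^2}{1+\tau_n^2};
$$
see [1, Appendix B.3]. The first identity and the assumption on $M$ give $\varepsilon^2\asymp N$.

Put $s_n^2=\min(\tau_n^2,\sqrt N)$. Only $o(N)$ indices have $\tau_n^2>N^{1/4}$. Therefore,
$$
\sum_n\frac{s_n^2}{1+s_n^2}\ge R_\sigma^L-o(\sqrt N),\qquad\sum_ns_n^2=o(N^{3/2}),\qquad\frac{s_n^2}{\mu_n^2}\le\frac CN .
$$
Let $z_n\sim\mathcal N(0,s_n^2)$ be independent, and define
$$
A=1+\sum_n\frac{z_n^2-s_n^2}{\mu_n^2},\qquad g(A)=\frac2{1+A},\qquad x=g(A)\,z.
$$
Since $A\ge\sum_nz_n^2/\mu_n^2$ and $g(A)\le A^{-1/2}$, we have $x\in\mathcal E$. Moreover, $\mathbb EA=1$ and $\operatorname{Var}A\le C/N$. It follows that $\mathbb Eg(A)\ge1$ and $\mathbb Eg(A)^2\le1+C/N$.

For $s_n>0$, the derivative of $x$ with respect to $z_n$ is $\partial_nx=g(A)\mathbf e_n+2g'(A)z_n\mu_n^{-2}z$, with $\mathbf e_n$ the $n$-th basis vector and $-2\le g'<0$. Uniformly in $n$, we obtain
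$$
\mathbb E\,\partial_nx_n\ge1-\frac CN,\qquad\mathbb E\|\partial_nx\|^2\le1+\frac CN+\frac C{N^2}\sum_is_i^2=1+o(N^{-1/2}).
$$
The van Trees inequality [8], applied to the parameter $z_n$, states that every estimator satisfies
$$
\mathbb E(\hat x_n-x_n)^2\ge\frac{(\mathbb E\,\partial_nx_n)^2}{s_n^{-2}+\mathbb E\|\partial_nx\|^2}.
$$
The right-hand side is at least $(1-o(N^{-1/2}))\,s_n^2/(1+s_n^2)$. Summing over $n$ and using $R_\sigma^L\le N$ gives $R_\sigma\ge R_\sigma^L-o(\sqrt N)$. Since $R_\sigma\le R_\sigma^L$, this proves (ii). ∎
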